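# FROM CODES TO TWO AVERAGES: A SHORT PROOF OF THE OPTIMAL REVIEW LOAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Yu and Zhang show that a conference can classify all $n$ of its papers with a constant number of noisy reviews per paper, provided that a review may concern several papers. Their main theorem is a finite-length form of Shannon's coding theorem, and its two halves are usually proved by different methods. We obtain both from one argument. Let $L$ be the likelihood ratio of the reviewers' pattern of mistakes against fair coin tosses.

- Every protocol satisfies $\mathbb E[L^{-1}\mathbf 1_{\rm correct}]\le 2^{-n}$, and some parallel protocol satisfies $\mathbb E[L\,\mathbf 1_{\rm wrong}]\le 2^{n}$. Each fact takes a few lines to prove.
- Jensen's inequality turns the first fact into the lower bound. With a Taylor estimate, it turns the second into the upper bound. The constant in the error exponent improves from $2$ to $16/3$, and the second error term disappears.
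- The $\Theta(\ln(n/\epsilon))$ law for isolated protocols follows from the case $n=1$ and one further estimate.

## 1 INTRODUCTION

How many unreliable reviews does it take to decide every submission correctly? Wang et al. (n.d.) answer this question in a model where each paper is good or bad and each review is a noisy answer to a yes/no question. If every question concerns one paper, error probability $\epsilon$ costs $\Theta(\ln(n/\epsilon))$ reviews per paper (their Theorem 4.1). If questions may combine papers, the cost falls to a constant $\lambda^*$, and adaptivity does not lower that constant (their Theorem 4.5). We regard the second result as the main theorem, and we prove both.

**Technical contributions** The simplest earlier route we know to the main theorem joins the textbook converse (Cover & Thomas, 2006) to the achievability proof of Lomnitz & Feder (2012). The table compares that route with ours.

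| | Earlier route | This paper |
|---|---|---|
| Lower bound | Fano's inequality; data processing; chain rule; capacity bound for each task | Count at most $2^m$ outcomes; Jensen |
| Upper bound | Average over codes; condition on the sent and received words; Markov's inequality; union bound; split at a threshold; Hoeffding's inequality | Average one explicit polynomial over codes; Jensen; Taylor estimate |

Our proof of the main theorem uses no mutual information, pairwise error probability, union bound or threshold. It keeps two classical steps, both written out in full: an averaging argument and the second-derivative calculation behind Hoeffding's lemma. On the upper bound alone the saving is modest, since the known proofs are already short. The larger saving is that the two halves now share one random variable and one inequality.

**Conceptual contributions** A protocol enters the proof only through one weighted probability. Weighted by $1/L$, success is rare for every protocol. Weighted by $L$, failure is bounded by a polynomial in the true answers to the tasks. Everything else concerns a product of independent two-valued random variables.

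## 2 RELATED WORKS

The coding theorem is due to Shannon (1948), who also showed that feedback does not raise capacity (Shannon, 1956). Elias (1955) showed that parity questions suffice. Wang et al. (n.d.) derive their version from Fano's inequality and the threshold bound of Shannon (1957).

Several short achievability proofs are known. Gallager (1965) raises a union bound to a fractional power. Lomnitz & Feder (2012) bound each pairwise error by Markov's inequality. Yassaee et al. (2013) apply Jensen's inequality to a randomized decoder. Lomnitz and Feder are closest to our approach: multiplying their inequality (3) by $L$ and averaging gives the inequality of our Lemma 4.3(b). We observe that this weaker consequence has a direct proof and is all that the theorem needs.

Our other steps also have precedents. Comparison with a useless channel, as in Lemma 4.3(a), underlies the meta-converse of Polyanskiy et al. (2010), which is known to imply Fano's bound. Recovering the noise from the message and the output is standard for additive channels with feedback (Alajaji, 1995). The fixed-code bound behind Eq. (5) is an instance of Hölder's inequality, and it is a special case of the generalized Duman–Salehi bound (Shamai & Sason, 2002). Rao & Sprumont (2022) control decoding error through collision probabilities, and our polynomial $W$ is a quantity of that kind. Lemma 4.4 is the calculation of Hoeffding (1963). The lower bound for isolated protocols is a standard two-point testing argument; see Feige et al. (1994) for related bounds on noisy queries.

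Verdú & Han (1994) and Elkayam & Feder (2026) also read both directions of the coding theorem from one object, in their case a distribution function. Our contribution is the reduction to two mirror-image expectations and the short proof that results. We have not found this arrangement in earlier work.

## 3 CONFERENCE REVIEW PROBLEM

We use the model of Wang et al. (n.d.). The vector $z\in\{-1,1\}^n$ of paper qualities is uniformly distributed. There are $m$ review tasks, and $m/n$ is the *load ratio*. Task $i$ has a noise level $q_i\in(0,1/2)$ and a noise sign $\xi_i$, which is $-1$ with probability $q_i$ and $1$ otherwise. The signs are independent of each other and of $z$.

A histogram $\mathcal D_{\boldsymbol q}$ prescribes that $m\mathcal D_{\boldsymbol q}(q)$ tasks have noise level $q$. We call $m$ *admissible* if these counts are integers. The admissible loads are the multiples of the smallest one, which we denote by $d$. With $h(t)=-t\log_2t-(1-t)\log_2(1-t)$, put

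$$\lambda^*=\Big(1-\sum_q\mathcal D_{\boldsymbol q}(q)h(q)\Big)^{-1},\qquad V=\log_2\frac{1-q_{\min}}{q_{\min}},$$

where $q_{\min}$ is the smallest noise level.

### 3.1 REVIEW AND INFERENCE PROTOCOLS

A protocol consists of $\{-1,1\}$-valued questions $f_1,\dots,f_m$ and an inference rule $g$. The reports are

$$y_i=\xi_i\,f_i(z,y_1,\dots,y_{i-1}).$$

Let $C$ be the event $g(y)=z$, let $F$ be its complement, and let $P_e=\Pr[F]$. A *$(\lambda,\epsilon)$-protocol* has $m/n\le\lambda$ and $P_e\le\epsilon$. A protocol may use a random seed independent of $(z,\xi)$.

**Isolated review protocols** The tasks are partitioned into $n$ chains. A question in chain $j$ depends only on $z_j$ and on earlier reports in that chain.

**Joint review protocols** The questions are unrestricted and may be adaptive. The protocol is *parallel* if every question depends on $z$ alone. An example is the *XOR task* $f_i(z)=\prod_{j\in S_i}z_j$, where $S_i\subseteq[n]$.

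## 4 OPTIMIZING THE LOAD RATIO

We begin with isolated protocols. All proofs are in Appendix B.

**Theorem 4.1.** *Let $0<\epsilon\le1/2$. Every isolated $(\lambda,\epsilon)$-protocol has*

$$\lambda\ge\frac{\ln(n/(4\epsilon))}{\ln(1/(2q_{\min}))},$$

*and one exists with $\lambda\le3(\lambda^*V)^2\ln(n/\epsilon)+2\lambda^*+d$. Hence the optimal isolated load ratio is $\Theta(\ln(n/\epsilon))$ for $\epsilon\le1/16$.*

The upper bound comes from applying the main theorem, stated next, to each paper separately.

**Theorem 4.2.** *Fix a conference review problem $(n,\mathcal D_{\boldsymbol q})$.*

*(a) For $0<\epsilon\le1$, every $(\lambda,\epsilon)$-protocol, adaptive or not, has*

$$\lambda\ge\lambda^*\Big(1-\epsilon-\frac{h(\epsilon)}n\Big).$$

*(b) Let $\delta>0$ and let the load be $m=(1+2\delta)\lambda^*n$. Some parallel protocol of XOR tasks has*

$$P_e\le\exp\Big(-\frac{16}{3}\cdot\frac{\delta^2n}{(1+2\delta)\lambda^*V^2}\Big).$$

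Part (a) is the lower bound of Wang et al. Part (b) implies their upper bound, which has $2$ in place of $16/3$ and an added term $\exp(-\delta n)$. As in their proof, $m$ is taken to be admissible. Remark B.1 treats rounding.

To prove the theorem, put $\rho_i=1-2q_i=\mathbb E\xi_i$ and

$$L=\prod_{i=1}^m(1+\rho_i\xi_i).$$

The $i$-th factor is $2q_i$ with probability $q_i$ and $2(1-q_i)$ otherwise. So $L$ is $2^m$ times the probability of the realized noise pattern, and

$$\mathbb E[L^{-1}]=1,\qquad K:=\mathbb E[\ln L]=\frac m{\lambda^*}\ln2.\tag{1}$$

The first lemma contains all that we need to know about protocols.

**Lemma 4.3.** *For all $n$ and $m$:*

*(a) every protocol satisfies $\mathbb E[L^{-1}\mathbf 1_C]\le2^{-n}$;*

*(b) some parallel protocol of XOR tasks satisfies $\mathbb E[L\,\mathbf 1_F]\le2^n$.*

The second lemma concerns only the noise.

**Lemma 4.4.** *Let $\psi(s)=\ln\mathbb E[L^{-s}]$ and $\sigma^2=m(V\ln2)^2/4$. Then $\psi(s)\le-Ks+\sigma^2s^2/2$ for $s\ge0$, and $K\le\sigma^2/2$.*

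Each half of Theorem 4.2 now follows by applying Jensen's inequality twice and adding the results.

## 5 CONCLUSION AND DISCUSSION

The optimal joint load ratio follows from two weighted probabilities. The proof also identifies good protocols. Any parallel protocol whose polynomial $W$ in Eq. (4) is at most $2^n$ meets the bound of Theorem 4.2(b) under maximum likelihood inference.

Such a protocol can be built greedily by the method of conditional expectations. With no tasks, $W=2^n-1$. Appending an XOR task leaves $W$ unchanged on average, so some choice does not increase it. Applebaum et al. (2014) also build codes one parity at a time, tracking the whole weight distribution in order to serve all noise levels at once. For known noise levels, the single number $W$ suffices. Evaluating it directly takes time exponential in $n$, and we make no claim of efficiency.

## REFERENCES

F. Alajaji. Feedback does not increase the capacity of discrete channels with additive noise. *IEEE Trans. Inf. Theory*, 41, 1995.

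B. Applebaum, L. David, and G. Even. Deterministic rateless codes for BSC. arXiv:1406.0157, 2014.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

P. Elias. Coding for noisy channels. *IRE Convention Record*, part 4, 1955.

N. Elkayam and M. Feder. A pairwise-error-probability framework for one-shot information theory. arXiv:2608.06577, 2026.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23, 1994.

R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 11, 1965.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

Y. Lomnitz and M. Feder. A simpler derivation of the coding theorem. arXiv:1205.1389, 2012.

Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 56, 2010.

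A. Rao and O. Sprumont. A criterion for decoding on the BSC. arXiv:2202.00240, 2022.

S. Shamai and I. Sason. Variations on the Gallager bounds, connections, and applications. *IEEE Trans. Inf. Theory*, 48, 2002.

C. E. Shannon. A mathematical theory of communication. *Bell Syst. Tech. J.*, 27, 1948.

C. E. Shannon. The zero error capacity of a noisy channel. *IRE Trans. Inf. Theory*, 2, 1956.

C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1, 1957.

S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 40, 1994.

X. Wang, F.-Y. Yu, and Y. Zhang. From crowds to codes: Minimizing review burden in conference review protocols. Manuscript, n.d. Authors as listed on the poster of the same title.

M. H. Yassaee, M. R. Aref, and A. Gohari. A technique for deriving one-shot achievability results in network information theory. arXiv:1303.0696, 2013.

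## A PRELIMINARY

Let $X$ be a positive random variable taking finitely many values, and let $A$ be an event of positive probability. Jensen's inequality for the logarithm gives

$$\mathbb E[\ln X\mid A]\le\ln\mathbb E[X\mid A]=\ln\frac{\mathbb E[X\mathbf 1_A]}{\Pr[A]}.\tag{2}$$

## B PROOFS AND DETAILS IN SECTION 4

### B.1 JOINT REVIEW PROTOCOLS

*Proof of Lemma 4.3.* (a) It suffices to treat each value of the seed separately. An outcome $(z,\xi)$ has probability $2^{-n-m}L$, so each outcome in $C$ contributes $2^{-n-m}$ to $\mathbb E[L^{-1}\mathbf 1_C]$. Such an outcome is determined by its reports, because $z=g(y)$ and $\xi_i=y_if_i(z,y_1,\dots,y_{i-1})$. Hence $C$ contains at most $2^m$ outcomes.

(b) Given parallel questions $f$, let $g(y)$ be any $z'$ that maximizes the positive score $\prod_i(1+\rho_iy_if_i(z'))$. The true $z$ has score $L$. On $F$ another candidate scores at least as much, so

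$$L\,\mathbf 1_F\le\sum_{z'\ne z}\prod_{i=1}^m\big(1+\rho_i\xi_if_i(z)f_i(z')\big).\tag{3}$$

Taking expectations replaces each $\xi_i$ by $\rho_i$ and averages over $z$:

$$\mathbb E[L\,\mathbf 1_F]\le W(f):=2^{-n}\sum_z\sum_{z'\ne z}\prod_{i=1}^m\big(1+\rho_i^2f_i(z)f_i(z')\big).\tag{4}$$

Now use XOR tasks, and average $W$ over all choices of $S_1,\dots,S_m\subseteq[n]$. If $z_j\ne z'_j$, then adding $j$ to $S_i$ or removing it flips the sign of $f_i(z)f_i(z')$. So every product in (4) has average $1$, and $W$ has average $2^n-1$. Some choice is at most the average. $\square$

*Proof of Lemma 4.4.* Put $v_i=\ln\frac{1-q_i}{q_i}\in(0,V\ln2]$. By independence,

$$\psi(s)=\sum_i\Big(\ln\big(q_i+(1-q_i)e^{-sv_i}\big)-s\ln(2q_i)\Big).$$

Hence $\psi''(s)=\sum_iv_i^2t_i(1-t_i)\le\sigma^2$, where $t_i=q_i/(q_i+(1-q_i)e^{-sv_i})$. Since $\psi(0)=0$ and $\psi'(0)=-K$, Taylor's theorem gives the first claim. The second claim is the case $s=1$, because $\psi(1)=0$ by (1). $\square$

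*Proof of Theorem 4.2.* Write $p=P_e$.

(a) Apply (2) with $X=L^{-1}$, first on $C$ using Lemma 4.3(a), and then on $F$ using $\mathbb E[L^{-1}]=1$:

$$\mathbb E[\ln L\mid C]\ge n\ln2+\ln(1-p),\qquad\mathbb E[\ln L\mid F]\ge\ln p.$$

Add these with weights $1-p$ and $p$, omitting any event of probability zero. By (1),

$$m/\lambda^*\ge\varphi(p),\qquad\text{where }\varphi(t)=(1-t)n-h(t).$$

Since $p\le\epsilon\le1$, we can write $\epsilon=\theta p+(1-\theta)$ with $\theta\in[0,1]$. The function $\varphi$ is convex and $\varphi(1)=0$, so $\varphi(\epsilon)\le\theta\varphi(p)\le m/\lambda^*\le\lambda n/\lambda^*$. This is (a).

(b) Take the protocol of Lemma 4.3(b). We may assume $p>0$. For $s>0$, apply (2) on $F$, first with $X=L$ and then with $X=L^{-s}$:

$$\mathbb E[\ln L\mid F]\le n\ln2-\ln p,\qquad-s\,\mathbb E[\ln L\mid F]\le\psi(s)-\ln p.$$

Add these with weights $s$ and $1$. With $\Delta=K-n\ln2=2\delta n\ln2$, Lemma 4.4 gives

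$$(1+s)\ln p\le sn\ln2+\psi(s)\le-s\Delta+\sigma^2s^2/2.\tag{5}$$

Choose $s=\Delta/\sigma^2$. The right side becomes $-\Delta^2/(2\sigma^2)$, and $s\le K/\sigma^2\le1/2$. Therefore

$$\ln p\le-\frac{\Delta^2}{3\sigma^2}=-\frac{16\,\delta^2n^2}{3\,mV^2}=-\frac{16}3\cdot\frac{\delta^2n}{(1+2\delta)\lambda^*V^2}.\qquad\square$$

**Remark B.1** (Rounding). Wang et al. treat $(1+2\delta)\lambda^*n$ as an admissible load. Some such convention is needed, since a general histogram may have no positive admissible load below that number. Our larger constant absorbs rounding whenever $\delta n\ge4d/(3\lambda^*)$. Indeed, rounding down to a multiple of $d$ then replaces $\delta$ by some $\delta'\in[5\delta/8,\delta]$, and $\frac{16}3(\frac58)^2>2$.

For a single noise level, where $d=1$, their bound follows for every $\delta>0$. The remaining case has $\delta n<4/3$. The inequality $K\le\sigma^2/2$ says that $\lambda^*V^2\ge8/\ln2$, so their bound is then at least $e^{-(\ln2)/6}+e^{-4/3}>1$ and holds trivially.

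### B.2 ISOLATED REVIEW PROTOCOLS

*Proof of Theorem 4.1.* For the lower bound, first consider a deterministic protocol. Let chain $j$ have $a_j$ tasks, and let $P_j(u\mid b)$ be the probability that it reports $u\in\{-1,1\}^{a_j}$ when $z_j=b$. Whatever the question, each answer is reported with probability at least $q_{\min}$. Thus $P_j(u\mid b)\ge q_{\min}^{a_j}$. The chains are independent, so for every inference rule

$$\begin{aligned}
\Pr[C]&\le2^{-n}\sum_y\max_z\Pr[y\mid z]=\prod_j\frac12\sum_u\max_bP_j(u\mid b)\\
&=\prod_j\Big(1-\frac12\sum_u\min_bP_j(u\mid b)\Big)\\
&\le\exp\Big(-\frac12\sum_j(2q_{\min})^{a_j}\Big)\le\exp\Big(-\frac n2(2q_{\min})^{\lambda}\Big).
\end{aligned}$$

The last step uses convexity, $\sum_ja_j\le\lambda n$ and $2q_{\min}<1$. Averaging over the seed extends this bound to randomized protocols. Since $\Pr[C]\ge1-\epsilon\ge e^{-2\epsilon}$, we get $(2q_{\min})^\lambda\le4\epsilon/n$, which is the lower bound.

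For the upper bound, let $a$ be the least admissible load with $a\ge3(\lambda^*V)^2\ln(n/\epsilon)+2\lambda^*$. Write $a=(1+2\delta)\lambda^*$. Since $a\ge2\lambda^*$, we have $\delta\ge a/(4\lambda^*)$. Theorem 4.2(b) for one paper gives a protocol with $a$ tasks and error probability at most

$$\exp\Big(-\frac{16\delta^2}{3aV^2}\Big)\le\exp\Big(-\frac a{3(\lambda^*V)^2}\Big)\le\frac\epsilon n.$$

Run a separate copy for each paper. The resulting protocol is isolated, has histogram $\mathcal D_{\boldsymbol q}$ and load ratio $a$, and errs with probability at most $\epsilon$. $\square$
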